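\documentclass{article}
\usepackage[margin=0.8in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cX}{\mathcal X}
\newcommand{\cD}{\mathcal D}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cP}{\mathcal P}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\grank}{\operatorname{g-rank}}

\title{Structural Observability and Minimum Sensor Placement for Switched Linear Time-Invariant Systems with Arbitrary Unknown Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when the state and the unknown inputs of a continuous-time switched linear system can generically be recovered, if the inputs obey no model and no single mode needs to be observable. The free parameters of all modes are independent, and the switching signal is known, may be chosen, and visits every mode. First, we give necessary and sufficient graph-theoretic conditions. They can be checked in $O(m(n+p+q)^3)$ operations for $m$ modes, $n$ states, $p$ inputs and $q$ outputs. Second, we determine how well the minimum dedicated sensor placement can be approximated when $m$ and $p$ are unrestricted. If every state and input can be measured at unit cost, a factor of $2$ is achievable in polynomial time and any smaller constant is NP-hard. For general costs, a factor of $2+\ln(2mn)$ is achievable, which is optimal up to a constant factor unless $\mathrm P=\mathrm{NP}$. Lastly, we solve the placement problem exactly in polynomial time when $m$ and $p$ are fixed, and for a class of networks with nodal dynamics and switching weights.
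\end{abstract}

\section{Introduction}\label{sec:intro}

Many networked systems alternate between a few operating configurations. Breakers reconfigure a power grid, and communication links between agents come and go. A switched linear time-invariant (LTI) system describes this behavior with one linear model, or mode, per configuration. Switching can help an observer, because a variable that is invisible in one mode may reach a sensor in another.

Such systems are also driven by signals that nobody measures, such as loads, faults and attacks. Reed, Ramos, Bogdan and Pequito~\cite{reed} asked where to put the fewest sensors so that both the state and these inputs can be recovered, given only the zero pattern of the model. They answered the question when the input follows known latent dynamics $\dot d=Q_{\sigma}d$. The input is then part of an augmented state, and the problem becomes one without inputs.

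A fault or an attack need not follow such a model, and this changes the problem. An arbitrary input can be shaped to hold the output at zero while the state moves. For instance, the power system in~\cite{reed} has two unknown loads and is monitored with one sensor, whereas two arbitrary signals always require at least two sensors. Each mode has its own zero dynamics, on a subspace that depends on the parameter values, and one must decide from the zero patterns whether these dynamics have an invariant subspace in common.

Earlier work settles two extreme cases of this question in structural systems theory~\cite{lin,survey}. Without unknown inputs, the criterion is accessibility in the union of the mode digraphs together with a rank condition. It was stated in dual form in~\cite{liu}, a gap in its proof was closed in~\cite{cactus}, and the placement problem was solved in~\cite{pequito}. With arbitrary inputs and a single mode, graph conditions were given in~\cite{bhm}. For that case, \cite{cheng} shows that sensor placement is NP-hard, proves a logarithmic inapproximability bound, and gives bounds on the optimum and a two-stage algorithm. Between the two extremes, \cite{bh,b12} study structured switched systems with unknown inputs, with emphasis on identifying the active mode. The work~\cite{gracy} treats discrete-time networks under assumptions on how the inputs enter, and \cite{sundaram,conte} design observers for numerically specified switched systems. To the best of our knowledge, no necessary and sufficient graph condition was known when the inputs are arbitrary and information from several unobservable modes has to be combined.

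Our main contribution is such a condition (Theorem~\ref{th:main}), for independent parameters and a known switching signal that may be chosen and visits every mode. It allows any zero pattern, including direct feed-through and mode-dependent outputs. It also identifies an effect that is absent from both extreme cases: a state that is constrained in one mode and driven in another acts as an additional sensor. The main step of the proof (Lemma~\ref{lem:key}) shows that a constraint imposed by one mode cannot be preserved by cancellations in another. We then obtain approximation algorithms for sensor placement, with matching hardness results, and exact algorithms for two classes of systems.

Section~\ref{sec:problem} formulates the problem. Section~\ref{sec:main} contains the graph conditions and the results on approximation. Section~\ref{sec:special} treats the exactly solvable classes, Section~\ref{sec:example} gives a network example, and Section~\ref{sec:conclusions} concludes. All proofs are in the Appendix.

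\section{Problem statement}\label{sec:problem}

We study the system
\begin{subequations}\label{eq:sys}
\begin{align}
\dot x(t)&=A_{\sigma(t)}x(t)+F_{\sigma(t)}d(t),\\
y(t)&=C_{\sigma(t)}x(t)+D_{\sigma(t)}d(t),
\end{align}
\end{subequations}
on a horizon $[0,T_f]$, where $x(t)\in\mathbb R^n$, $d(t)\in\mathbb R^p$ and $y(t)\in\mathbb R^q$. The unknown input $d$ is any piecewise continuous function, and signals that agree almost everywhere are identified. A switching signal $\sigma:[0,T_f]\to\mathbb M=\{1,\dots,m\}$ is \emph{admissible} if it has finitely many switches and spends a positive time in each mode.

\begin{definition}[State and input observability]
System~\eqref{eq:sys} is state and input observable if there is an admissible $\sigma$ for which $x(0)$ and $d$ are uniquely determined by $\sigma$ and $y$. Equivalently, for this $\sigma$, $y=0$ implies $x(0)=0$ and $d=0$.\hfill$\circ$
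\end{definition}

Only the zero patterns $\bar A_k,\bar F_k,\bar C_k,\bar D_k$, with entries in $\{0,\star\}$, are available at the design stage. As in~\cite{liu,pequito,reed}, each $\star$ of each mode is a separate real parameter.

\begin{definition}[Structural state and input observability]
The patterns are structurally state and input observable if \eqref{eq:sys} is state and input observable for all parameter values outside a proper algebraic variety.\hfill$\circ$
\end{definition}

\begin{remark}
With arbitrary inputs, one observable realization does not imply generic observability. The scalar system $\dot x=ax+fd$, $y=cx+gd$, with $cf\ne0$, is state and input observable only when $g=0$.\hfill$\diamond$
\end{remark}

Let $\cX=\{x_1,\dots,x_n\}$ and $\cD=\{d_1,\dots,d_p\}$. A \emph{placement} is a set $\cJ\subseteq\cX\cup\cD$. It produces one dedicated output for each of its variables, in every mode. Nonzero sensor gains do not affect observability, so it is immaterial whether the modes share them. A placement is \emph{feasible} if it makes the system structurally state and input observable. Given $\{\bar A_k,\bar F_k\}_{k\in\mathbb M}$ and costs $c(v)\in\mathbb Q_{>0}\cup\{\infty\}$, the design problem is
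\begin{equation}\tag{$\cP$}
\min_{\cJ\subseteq\cX\cup\cD}\ \sum_{v\in\cJ}c(v)\qquad\text{s.t. $\cJ$ is feasible.}
\end{equation}
An infinite cost means that the variable cannot be measured, and we assume that a feasible placement of finite cost exists. We write $\cP_1$ for the case $c\equiv1$, which is the problem of~\cite{reed} with the input model removed.

\section{Structural Observability and Sensor Placement with Arbitrary Unknown Inputs}\label{sec:main}

We first build the digraph on which our conditions are read and state the conditions. We then apply them to $\cP$.

The digraph $\cG_k$ of mode $k$ has vertex set $\cX\cup\cD_k\cup\cY_k$. The state vertices are common to all modes, while $\cD_k=\{d_1^k,\dots,d_p^k\}$ and $\cY_k$ are private copies of the inputs and outputs. There is an edge $(v,r)$ whenever $\left[\begin{smallmatrix}\bar A_k&\bar F_k\\ \bar C_k&\bar D_k\end{smallmatrix}\right]$ has a $\star$ in column $v$ and row $r$. Paths do not repeat vertices and may consist of a single vertex. A \emph{target-SCC} is a strongly connected component that no edge leaves. The generic rank of a pattern, $\grank$, equals the size of a maximum matching between its columns and rows~\cite{murota}.

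\begin{definition}[Short linking]
A linking of $\cG_k$ is a set of $p$ vertex-disjoint paths from $\cD_k$ to $\cY_k$. It is short if no linking with the same end vertices contains fewer states.\hfill$\circ$
\end{definition}

Linkings and their lengths describe the rank and the structure at infinity of a single mode~\cite{woude,commault}. Suppose that a short linking $\cL_k$ has been chosen in each mode. A state that lies on none of $\cL_1,\dots,\cL_m$ is \emph{unlinked}. Introduce a new vertex $o$ and, for $r\in\cX\cup\cY_k$, put
\[
\pi_k(r)=\begin{cases}
\text{the predecessor of $r$ on $\cL_k$},&\text{if $r$ lies on $\cL_k$},\\
r,&\text{if $r$ is a state not on $\cL_k$},\\
o,&\text{if $r$ is an output not on $\cL_k$}.
\end{cases}
\]

\begin{definition}[Inverse digraph]
The inverse digraph $\cH_k$ has vertex set $\cX\cup\cD_k\cup\{o\}$ and the following arcs:
\begin{itemize}
\item for each edge $(v,r)$ of $\cG_k$ that is not in $\cL_k$, an arc $(v,\pi_k(r))$, of length $1$ if $r$ is a state not on $\cL_k$ and of length $0$ otherwise;
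\item for each state $x$ on $\cL_k$, an arc $(x,\pi_k(x))$ of length $-1$.
\end{itemize}
We write $\cH$ for the union of $\cH_1,\dots,\cH_m$.\hfill$\circ$
\end{definition}

This is the usual alternating-path digraph of a matching~\cite{murota}. When the output is held at zero, equation $r$ is solved for the variable $\pi_k(r)$, and $o$ collects the spare outputs. The length of a path counts integrations minus differentiations. The next definition captures the interaction between modes.

\begin{definition}[Exposed states and marked vertices]
A state is exposed in mode $k$ if a path of negative length in $\cH_k$ starts at it. For every state $x$ exposed in a mode $k$, and every mode $l\ne k$, we mark
\begin{itemize}
\item the vertex $x$, if $x$ lies on $\cL_l$;
\item every $v$ such that $(v,x)$ is an edge of $\cG_l$, if $x$ does not lie on $\cL_l$.\hfill$\circ$
\end{itemize}
\end{definition}

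An exposed state enters an algebraic constraint that must hold whenever mode $k$ produces zero output. A marked vertex is a variable whose activity in another mode would break that constraint.

\begin{theorem}[Necessary and sufficient conditions]\label{th:main}
System~\eqref{eq:sys} is structurally state and input observable if and only if the following three conditions hold:
\begin{enumerate}
\item[(i)] every $\cG_k$ contains a linking;
\item[(ii)] $\grank(\bar\Omega)=n+mp$, where
\[
\bar\Omega=\begin{bmatrix}
\bar A_1&\bar F_1&&\\ \bar C_1&\bar D_1&&\\ \vdots&&\ddots&\\ \bar A_m&&&\bar F_m\\ \bar C_m&&&\bar D_m
\end{bmatrix};
\]
\item[(iii)] every unlinked state has a path in $\cH$ to $o$ or to a marked vertex.
\end{enumerate}
The equivalence holds for every choice of short linkings. If the conditions fail, then almost no realization is state and input observable.\hfill$\circ$
\end{theorem}

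\begin{corollary}\label{cor:time}
Structural state and input observability of \eqref{eq:sys} can be decided deterministically in $O(m(n+p+q)^3)$ operations.\hfill$\circ$
\end{corollary}

\begin{remark}
If $p=0$, the linkings are empty, nothing is marked, and $\cH$ is the union of the mode digraphs with the outputs merged. Theorem~\ref{th:main} then reduces to the criterion of~\cite{liu,cactus}, which gives that of~\cite{reed} when applied to the augmented state. If $m=1$, again nothing is marked, and we obtain a form of the single-mode criterion of~\cite{bhm,cheng}.\hfill$\diamond$
\end{remark}

We turn to $\cP$. Once (i) holds, further sensors leave the chosen linkings short and the marks unchanged, since they only add arcs of length $0$ into $o$. Condition (iii) therefore becomes a covering constraint. Algorithm~\ref{alg:main} exploits this in two stages, a division used for one mode in~\cite{cheng}. Let
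\[
P_k(s)=\begin{bmatrix}sI-A_k&-F_k\\-C_k&-D_k\end{bmatrix},\qquad
f(\cJ)=\grank(\bar\Omega)+\sum_{k=1}^m\grank P_k(s),
\]
where the outputs are those of $\cJ$. Every term of $f$ is computed by a maximum matching.

\begin{algorithm}[H]
\caption{Approximate solution to $\cP$}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input}: patterns $\{\bar A_k,\bar F_k\}_{k\in\mathbb M}$ and costs $c$
\STATE \textbf{Set} $\cJ'=\emptyset$
\STATE \textbf{While} $f(\cJ')<n+mp+m(n+p)$, add to $\cJ'$ a variable $v$ maximizing $\big(f(\cJ'\cup\{v\})-f(\cJ')\big)/c(v)$
\STATE \textbf{Compute} short linkings for $\cJ'$, the digraph $\cH$, and the set $\cX'$ of unlinked states that violate (iii)
\STATE \textbf{Set} $\cX'(v)$, for $v\in\cX\cup\cD$, to the set of states in $\cX'$ with a path in $\cH$ to $v$ (to some copy of $v$, if $v$ is an input)
\STATE \textbf{Find} $\cJ''$ with $\bigcup_{v\in\cJ''}\cX'(v)=\cX'$ by the greedy algorithm for weighted set cover
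\STATE \textbf{Output}: $\cJ=\cJ'\cup\cJ''$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Approximation]\label{th:approx}
\leavevmode
\begin{enumerate}
\item[(a)] Algorithm~\ref{alg:main} runs in polynomial time and returns a feasible placement whose cost is at most $2+\ln(2mn)$ times the optimum of $\cP$.
\item[(b)] A feasible placement whose size is at most twice the optimum of $\cP_1$ can be found in polynomial time.\hfill$\circ$
\end{enumerate}
\end{theorem}

Unless $\mathrm P=\mathrm{NP}$, the first guarantee has the best possible order and the second has the best possible constant.

\begin{theorem}[Hardness]\label{th:hard}
Let $n$, $m$ and $p$ be part of the input.
\begin{enumerate}
\item[(a)] For some $\gamma>0$, it is NP-hard to approximate $\cP$ within $\gamma\ln(mn)$. This holds even if all states have unit cost and there is a single input, which cannot be measured.
\item[(b)] For every $\varepsilon>0$, it is NP-hard to approximate $\cP_1$ within $2-\varepsilon$.\hfill$\circ$
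\end{enumerate}
\end{theorem}

\subsection*{Example 1}
Let $n=3$, $p=1$, $m=2$ and $\cJ=\{x_3\}$. Apart from the sensor edge, mode 1 has the edges $(d^1,x_1)$, $(x_1,x_3)$, $(x_2,x_3)$, $(x_2,x_2)$, and mode 2 has the edges $(d^2,x_3)$, $(x_1,x_1)$. Neither mode is observable by itself. Mode 1 can hide the line $\{x_3=0,\ a_{31}x_1+a_{32}x_2=0\}$, and mode 2 can hide the plane $\{x_3=0\}$.

Conditions (i) and (ii) hold, with linkings $d^1\to x_1\to x_3\to y$ and $d^2\to x_3\to y$. The only unlinked state is $x_2$, and no arc enters $o$. However, $x_1$ is exposed in mode 1 and has a self-loop in mode 2, so it is marked. Since $\cH_1$ has the arc $(x_2,x_1)$, the placement is feasible.

Now move the self-loop at $x_1$ from mode 2 to mode 1. The union of the mode digraphs is unchanged, and (i) and (ii) still hold. But $x_2$ no longer reaches a marked vertex, and the line above stays hidden under every switching signal. So no condition on the union of the mode digraphs can replace (iii).

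\section{Special Classes of Systems with Exact Polynomial-time Solutions}\label{sec:special}

We identify two classes for which $\cP$ can be solved exactly:
\begin{enumerate}
\item systems with a fixed number of modes and of unknown inputs;
\item networks with nodal dynamics and dedicated inputs, in which only the weights switch and only states can be measured.
\end{enumerate}

\subsection{Systems with few modes and inputs}

If a linking has the fewest possible states, then each of its paths stops at the first sensor it meets. We can therefore enumerate the sensors at which the linkings end and place all other sensors on unlinked states. What remains is a rank constraint together with a family of disjoint sets that must each contain a sensor, as in the problem without inputs~\cite{pequito}.

\begin{theorem}\label{th:fixed}
For arbitrary patterns and costs, $\cP$ can be solved exactly in $(n+p)^{mp}$ times a polynomial in the size of the instance. In particular, it can be solved in polynomial time if $m$ and $p$ are fixed, or if $p=0$.\hfill$\circ$
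\end{theorem}

\subsection{Systems with nodal dynamics and switching weights}

When there are at least two modes and every state has a self-loop in each of them, every state on a linking is marked. This gives an exact solution for any number of inputs.

\begin{theorem}\label{th:nodal}
Let $m\ge2$, and let all modes have the same pattern $(\bar A,\bar F)$, with independent parameters. Suppose that every diagonal entry of $\bar A$ is $\star$, that each input drives exactly one state, that these $p$ states are distinct, and that only states can be measured. Let $\cX_d$ be the set of driven states, and let $\cG^-$ be the digraph of $\bar A$ without the edges that enter $\cX_d$. Then $\cJ\subseteq\cX$ is feasible if and only if
\begin{enumerate}
\item[(a)] the digraph of $\bar A$ has $p$ vertex-disjoint paths from $\cX_d$ to $\cJ$; and
\item[(b)] $\cJ$ meets every target-SCC of $\cG^-$.
\end{enumerate}
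For this class, $\cP$ can be solved exactly in polynomial time.\hfill$\circ$
\end{theorem}

\section{Network Example}\label{sec:example}

Consider a line of five first-order nodes $x_1,\dots,x_5$, as an idealized feeder. Every node has a self-loop, neighbors are coupled in both directions, and unknown loads drive $x_1$ and $x_5$. If the loads follow known first-order models, the criterion of~\cite{reed} shows that one sensor on any node is enough. If they are arbitrary, condition (i) requires two sensors.

Let the sensors be at $x_i$ and $x_j$ with $i<j$. The only linking runs from $x_1$ to $x_i$ and from $x_5$ to $x_j$, so the unlinked states are those strictly between the sensors. The self-loops ensure (ii). With one mode, there are no marks and no arcs into $o$, and only the four pairs of adjacent nodes are feasible. If the network switches between two independent sets of weights, Theorem~\ref{th:nodal} applies. The only target-SCC of $\cG^-$ is $\{x_2,x_3,x_4\}$, so all pairs except $\{x_1,x_5\}$ are feasible.

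\section{Conclusions}\label{sec:conclusions}

We characterized structural state and input observability of switched LTI systems with arbitrary unknown inputs, for independent parameters and a known switching signal that may be chosen and visits every mode. The criterion consists of a linking condition, a matching condition, and accessibility in the union of the inverse digraphs, where conflicts between modes count as sensors. It leads to the approximation threshold $2$ for unit-cost placement, a logarithmic threshold for general costs, and exact algorithms for two classes.

Our results do not cover parameters that are shared between modes, switching signals that must themselves be estimated, or recovery of the state when the input cannot be recovered. These are natural directions for further work.

\section*{Appendix}

\noindent\textbf{Zero dynamics.}
We index the columns of $P_k(s)$ by $\cX\cup\cD_k$ and its rows by $\cX\cup\cY_k$. For a state vector $v$, we write $\hat v$ for $v$ padded with zeros. The following facts are standard~\cite[Chs.~7--8]{tsh}.

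Let $V_k$ be the largest subspace such that every $v\in V_k$ admits a $u$ with $A_kv+F_ku\in V_k$ and $C_kv+D_ku=0$. Then $v\in V_k$ if and only if $P_k(s)\xi=\hat v$ has a strictly proper solution. Suppose that $P_k(s)$ has full column rank as a rational matrix. Then $u=G_kv$ is unique. With $Z_k=A_k+F_kG_k:V_k\to V_k$, the strictly proper solution is
\begin{equation}\label{eq:xi}
\xi_k(v)=\sum_{t\ge0}\begin{bmatrix}Z_k^tv\\G_kZ_k^tv\end{bmatrix}s^{-t-1}.
\end{equation}
On any interval, the zero-output trajectories of mode $k$ are exactly those with $x\in V_k$, $\dot x=Z_kx$ and $d=G_kx$.

A subspace is \emph{invariant} if it lies in every $V_k$ and is mapped into itself by every $Z_k$. Let $V^*$ be the largest one. It is a robust controlled invariant subspace in the sense of~\cite{basile}.

\begin{lemma}\label{lem:alg}
System~\eqref{eq:sys} is state and input observable if and only if every $P_k(s)$ has full column rank and $V^*=0$.
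\end{lemma}
\begin{proof}
Suppose that $P_k(s)\zeta(s)=0$ for a nonzero polynomial vector $\zeta$. Applying $\zeta(d/dt)$ to a bump function supported inside an interval spent in mode $k$ gives a nonzero trajectory with zero output. So assume full column ranks. Any initial state in $V^*$ has a zero-output trajectory under every $\sigma$, which proves necessity.

Conversely, let $V^*=0$. Among signals of duration less than $T_f$ that visit all modes, choose one minimizing the dimension of the space of zero-output trajectories. Let $w$ be the final state of such a trajectory. By minimality, the trajectory extends with zero output along every sufficiently short continuation of the signal. Extend each $Z_k$ linearly to $\mathbb R^n$. Then $e^{Z_{k_r}t_r}\cdots e^{Z_{k_1}t_1}w\in V_k$ for all modes $k,k_1,\dots,k_r$ and all small $t_i>0$. Taking Taylor coefficients shows that $Z_{k_r}\cdots Z_{k_1}w\in V_k$ for all $r\ge0$, so $w\in V^*=0$. The flows are invertible, so the whole trajectory is zero. Any extension of the signal to $[0,T_f]$ proves observability.
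\end{proof}

The conditions of Lemma~\ref{lem:alg} are decided by finitely many rational operations and zero tests, so they define a constructible set over $\mathbb Q$. This set or its complement lies in a proper variety defined over $\mathbb Q$. It therefore suffices to test the conditions at one real parameter vector $\theta$ with algebraically independent entries.

We fix such a $\theta$ and work over the algebraic closure $K$ of $\mathbb Q(\theta)$, which changes no rank or dimension. For $S\subseteq\cX$, let $K^S$ be the span of the unit vectors $e_i$ with $x_i\in S$. For a set $T$ of columns of $P_k$, let $\Gamma_k(T)$ be the set of rows that have a nonzero entry in some column of $T$. Note that $T\cap\cX\subseteq\Gamma_k(T)$.

\medskip
\noindent\textbf{Reading one mode from its inverse digraph.}
The next lemma uses classical matching arguments; compare~\cite{woude,commault,murota}.

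\begin{lemma}\label{lem:graph}
The matrix $P_k(s)$ has full column rank if and only if $\cG_k$ has a linking. If $\cL_k$ is a short linking, the following hold.
\begin{enumerate}
\item[(a)] Every column set $T$ satisfies $|\Gamma_k(T)|\ge|T|$, with equality if and only if no arc of $\cH_k$ leaves $T$. We call such a set \emph{tight}. Unions of tight sets are tight.
\item[(b)] Let $T$ be tight, $S=T\cap\cX$ and $W_k=V_k\cap K^S$. Then $\supp\xi_k(v)\subseteq T$ for $v\in W_k$, $Z_kW_k\subseteq W_k$, and $\dim W_k=|S\setminus\cL_k|$.
\item[(c)] If $x_i$ belongs to a tight set, then $e_i\in V_k$ if and only if $x_i$ is not exposed in mode $k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Regard each parameter of $P_k$ as a \emph{term} of degree $0$, and each diagonal $s$ as a term of degree $1$. A minor is a signed sum over perfect matchings of terms. Distinct matchings contain distinct sets of parameters, so nothing cancels.

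Given a matching that covers all columns, following its edges from the inputs produces a linking. Conversely, the edges of a linking $\cL_k$, together with the $s$-terms of the states off $\cL_k$, form a matching that covers all columns. We call it the \emph{base matching}. It matches row $r$ with column $\pi_k(r)$ whenever $\pi_k(r)\ne o$. This proves the first claim.

The arcs of $\cH_k$ correspond to the terms outside the base matching: a term in column $v$ and row $r$ gives the arc $(v,\pi_k(r))$. Since $\Gamma_k(T)$ contains the $|T|$ rows $\pi_k^{-1}(T)$, part (a) follows.

Let $P_k^\circ$ be the square matrix obtained by deleting the outputs that are not on $\cL_k$. The parameter terms of a perfect matching of $P_k^\circ$ form a linking with the same ends as $\cL_k$, together with disjoint cycles. As $\cL_k$ is short, the base matching has maximum degree. For a term of $P_k^\circ$, the length of its arc equals the degree of the base term in its row minus its own degree. Hence $\cH_k$ has no negative cycle.

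For (b), the block $B(s)$ of $P_k^\circ$ with rows $\Gamma_k(T)$ and columns $T$ is square and nonsingular, and the columns $T$ of $P_k$ vanish outside it. Thus, for every $v\in K^S$, the equation $P_k\xi=\hat v$ has a unique solution, which is supported on $T$. With \eqref{eq:xi}, this gives the first two claims. It also identifies $W_k$ with the space of initial states of the solutions of $B(d/dt)\zeta=0$. These solutions are determined by their initial states and form a space of dimension $\deg\det B$~\cite[Sec.~3.2]{pw}. The base matching restricts to a matching of $B$ of maximum degree, so $\deg\det B=|S\setminus\cL_k|$.

For (c), the solution of $P_k\xi=\hat e_i$ exists, as just shown, and equals $(P_k^\circ)^{-1}\hat e_i$. Consider a perfect matching of $P_k^\circ$ with row $x_i$ and column $v$ removed. Its non-base terms form a path in $\cH_k$ from $\pi_k(x_i)$ to $v$, together with disjoint cycles, and every such path arises. By Cramer's rule,
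\[
\deg\xi_v=-\epsilon-\operatorname{dist}_{\cH_k}(\pi_k(x_i),v),
\]
where $\epsilon=0$ if $x_i$ is on $\cL_k$ and $\epsilon=1$ otherwise. If $x_i$ is on $\cL_k$, then it is exposed, and the entry $v=\pi_k(x_i)$ has degree $0$, so $e_i\notin V_k$. Otherwise $\pi_k(x_i)=x_i$, and $\xi$ is strictly proper exactly when no path from $x_i$ has negative length. Arcs into $o$ do not matter here, since they have length $0$.
\end{proof}

Until the proof of Theorem~\ref{th:main}, we assume (i) and fix short linkings. A set $T\subseteq\cX\cup\bigcup_k\cD_k$ is \emph{closed} if no arc of $\cH$ leaves it. Equivalently, $T\cap(\cX\cup\cD_k)$ is tight for each $k$. A \emph{trap} is a closed set with no marked vertex. A closed set $T$ is a trap if and only if
\begin{equation}\label{eq:trap}
\text{no state $x\in T$ exposed in a mode $k$ has an in-neighbor $v\in T$ in some $\cG_l$ with $l\ne k$.}
\end{equation}
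Indeed, in such a pair either $x$ or $v$ is marked. Conversely, a marked vertex of $T$ yields such a pair through the arc $(x,\pi_l(x))$ if $x$ is on $\cL_l$, and through the arc $(v,x)$ if it is not.

\begin{lemma}\label{lem:trap}
Let $T$ be a trap and $S=T\cap\cX$. Then $W=K^S\cap\bigcap_kV_k$ is invariant, and $W\ne0$ if and only if $S$ contains an unlinked state.
\end{lemma}
\begin{proof}
Let $W_k=V_k\cap K^S$ and $w\in W$. By Lemma~\ref{lem:graph}(b), $Z_lw\in W_l$, and $Z_lw=A_lw+F_lG_lw$ is supported on states of $S$ that have an in-neighbor in $T$ in $\cG_l$. By \eqref{eq:trap}, these states are not exposed in any mode $k\ne l$. Lemma~\ref{lem:graph}(c) gives $Z_lw\in W_k$, so $W$ is invariant.

Put $S_k=S\cap\cL_k$. A state of $S_k$ is exposed in mode $k$. Being unmarked, it is exposed in no other mode. So the sets $S_k$ are disjoint. Since $W_k$ has codimension $|S_k|$ in $K^S$, the dimension of $W$ is at least the number of unlinked states in $S$. If there are none, Lemma~\ref{lem:graph}(c) gives $K^{S\setminus S_k}\subseteq W_k$. Equality holds by dimension, and then $W=0$.
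\end{proof}

\noindent\textbf{Every invariant subspace leads to a trap or to an equilibrium.}
Call $V$ \emph{simple} if it is a minimal nonzero invariant subspace. Call a subspace $H\subseteq K^n$ \emph{independent of mode $l$} if it has a basis whose entries are rational functions, over $\mathbb Q$, of the parameters of the other modes.

\begin{lemma}\label{lem:key}
Let $V$ be simple, and let $H\supseteq V$ be independent of mode $l$. If $e_i^\top Z_lv\ne0$ for some $v\in V$, then $e_i\in H$.
\end{lemma}
\begin{proof}
We construct a subspace $N$, with $V\subseteq N\subseteq H$, that does not move when the parameters of mode $l$ vary.

For a parameter $a$, the derivation $\partial_a=\partial/\partial a$ extends uniquely to $K$, and we apply it entrywise. For a derivation $\delta$, a scalar or matrix is \emph{$\delta$-constant} if $\delta$ annihilates it, and a subspace is \emph{$\delta$-stable} if $\delta$ maps it into itself. We use two elementary facts. A stable subspace has a constant basis, namely its reduced echelon basis. An eigenvalue of a constant matrix is constant, as one sees by differentiating its minimal polynomial over the field of constants.

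\emph{Step 1: operators on the whole space.}
Each $P_j^\circ(1)$ is invertible, because the monomials of its determinant do not cancel. Let $E=\left[\begin{smallmatrix}I_n\\0\end{smallmatrix}\right]$ have $n+p$ rows, and put
\[
R_j=E^\top P_j^\circ(1)^{-1}E,\qquad j\in\mathbb M.
\]
For $v\in V_j$ we have $P_j^\circ(1)\left[\begin{smallmatrix}v\\G_jv\end{smallmatrix}\right]=E(v-Z_jv)$, so $R_j(I-Z_j)v=v$. Hence $R_j=(I-Z_j)^{-1}$ on $V_j$, and $R_jV=V$. A subspace is \emph{$R$-invariant} if every $R_j$ maps it into itself. For a word $w$ over $\mathbb M$, let $R_w$ and $Z_w$ denote the corresponding products.

From now on, $a$ and $b$ range over the parameters that occur in $P_l^\circ$. If $a$ lies in row $r$, let $\alpha_a$ be column $r$ of $E^\top P_l^\circ(1)^{-1}$. Differentiating the inverse gives
\begin{equation}\label{eq:rankone}
\operatorname{im}(\partial_aR_l)\subseteq K\alpha_a,\qquad
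\partial_a\alpha_b\in K\alpha_a,\qquad
\partial_aR_j=0\quad(j\ne l).
\end{equation}

\emph{Step 2: two kinds of parameters.}
Let $M$ be the largest $R$-invariant subspace of $H$, so that $V\subseteq M$. Let $U_a$ be the span of the vectors $\partial_a^tv$ with $v\in M$ and $t\ge0$. It is $\partial_a$-stable, and it lies in $H$ because $H$ is $\partial_a$-stable.

By \eqref{eq:rankone}, $U_a+K\alpha_a$ is also $\partial_a$-stable. The identity $R_j\partial_au=\partial_a(R_ju)-(\partial_aR_j)u$ and induction on $t$ give $R_jU_a\subseteq U_a+K\alpha_a$ for all $j$. Thus, if $\alpha_a\in U_a$, then $U_a$ is $R$-invariant and equals $M$. Every parameter is therefore either \emph{inner}, meaning $\alpha_a\in M$, or \emph{outer}, meaning $\alpha_a\notin U_a$.

\emph{Step 3: the subspace $N$.}
Let $N$ be the span of the vectors $R_w\alpha_b$, for all inner $b$ and all words $w$, including the empty word. It is $R$-invariant, and $N\subseteq M\subseteq H$. We claim that $N$ is $\partial_a$-stable for every $a$.

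If $a$ is inner, the product rule and \eqref{eq:rankone} express $\partial_a(R_w\alpha_b)$ as a combination of vectors $R_{w'}\alpha_a$, which lie in $N$. If $a$ is outer, we show by induction on the length of $w$ that $\partial_a(R_w\alpha_b)=0$. This vector lies in $K\alpha_a$, by \eqref{eq:rankone} and the induction hypothesis. It also lies in $U_a$, since $R_w\alpha_b\in M$. As $K\alpha_a\cap U_a=0$, the claim follows.

\emph{Step 4: $V\subseteq N$.}
Suppose not. The subspace $V\cap N$ is $R$-invariant, hence invariant by Step 1, so $V\cap N=0$. Fix $a$. We choose a $\partial_a$-constant projection $\Pi$ of $K^n$ as follows. If $a$ is inner, $\Pi$ has kernel $N$. If $a$ is outer, $\Pi$ is the identity on $U_a$ and vanishes on $K\alpha_a$. These choices are possible because $N$, $U_a$ and $K\alpha_a$ have constant bases. In both cases $\Pi\alpha_a=0$, $\Pi$ is injective on $V$, and
\[
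(\Pi R_j)\,\Pi v=\Pi\,(R_jv)\qquad(v\in V,\ j\in\mathbb M).
\]
The matrices $\Pi R_j$ are $\partial_a$-constant by \eqref{eq:rankone}. Hence every noncommutative polynomial in the operators $R_j|_V$, with constant coefficients, has constant eigenvalues. In particular, the characteristic polynomial of $R_j|_V$ is constant. By the Cayley--Hamilton theorem, $Z_j|_V=I-(R_j|_V)^{-1}$ is such a polynomial. We conclude that every eigenvalue $\lambda$ of every $Z_w|_V$ satisfies $\partial_a\lambda=0$, for every $a$.

We now rescale time in mode $l$. Let $\delta_0=\sum a\,\partial_a$, summed over the parameters of $A_l$ and $F_l$. Let $a_0$ be one of these parameters, which exists because $Z_l\ne0$. Dividing $A_l$ and $F_l$ by $a_0$ leaves $V^*$ unchanged, replaces $Z_l$ by $Z_l/a_0$, and makes all system matrices $\delta_0$-constant. The space $V^*$ and the new operators on it are therefore defined over the field of $\delta_0$-constants.

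Suppose that the letter $l$ occurs $\nu\ge1$ times in $w$, and let $\lambda$ be an eigenvalue of $Z_w|_V$. Since $V\subseteq V^*$, we get $\delta_0(\lambda/a_0^\nu)=0$, that is, $\delta_0\lambda=\nu\lambda$. But $\delta_0\lambda=0$, so $\lambda=0$. Thus $\operatorname{tr}(Z_lZ_w|_V)=0$ for every word $w$. By Burnside's theorem~\cite{burnside}, a unital algebra of operators that acts irreducibly on a finite-dimensional space over an algebraically closed field contains all operators. So the $Z_w|_V$ span $\operatorname{End}(V)$, and $Z_l|_V=0$. This contradicts the hypothesis.

\emph{Step 5: $e_i\in N$.}
If $\delta$ is a $K$-linear combination of the $\partial_a$ and $v\in N$, then $(\delta R_l)v=\delta(R_lv)-R_l\delta v\in N$. Let $\delta_1$ and $\delta_2$ be the sums of $a\,\partial_a$ over the parameters in row $x_i$ and in column $x_i$ of $P_l^\circ$, respectively. Write $P_l^\circ(1)=EE^\top-\Theta$, where $\Theta$ is the matrix of parameters. Then $\delta_1\Theta=\hat e_i\hat e_i^\top\Theta$ and $\delta_2\Theta=\Theta\hat e_i\hat e_i^\top$, which give
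\[
\delta_1R_l=R_le_i\,e_i^\top(R_l-I),\qquad
\delta_2R_l=(R_l-I)e_i\,e_i^\top R_l.
\]
We have $(R_l-I)V=Z_lR_lV=Z_lV$ and $R_lV=V\supseteq Z_lV$. By hypothesis, the row vectors $e_i^\top(R_l-I)$ and $e_i^\top R_l$ are therefore both nonzero on $V\subseteq N$. It follows that $R_le_i\in N$ and $(R_l-I)e_i\in N$. Subtracting gives $e_i\in N\subseteq H$.
\end{proof}

We also need a count of transcendence degrees, of a kind familiar from~\cite{murota}.

\begin{lemma}\label{lem:count}
Let $z\ne0$ be a scalar and $\eta\ne0$ a vector over an extension field of $K$, and let $T=\supp\eta$. Then $P_k(z)\eta$ vanishes in at most $|T|$ rows of $\Gamma_k(T)$. If $z$ is transcendental over $K$, it vanishes in at most $|T|-1$ of them.
\end{lemma}
\begin{proof}
Scale $\eta$ so that one entry is $1$, and suppose that $P_k(z)\eta$ vanishes in $h$ rows of $\Gamma_k(T)$. Each of these rows has a parameter in a column of $T$, since otherwise it would read $z\eta_i=0$ with $x_i\in T$. Solve each row for one such parameter. Different rows share no parameters, so $\mathbb Q(\theta,z,\eta)$ is generated by $(|\theta|-h)+1+(|T|-1)$ elements, where $|\theta|$ is the number of parameters. Its transcendence degree is at least $|\theta|$, and at least $|\theta|+1$ in the second case.
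\end{proof}

\begin{lemma}\label{lem:tight}
Let $V$ be simple, with $Z_j|_V\ne0$ for some $j$. Then $T_k=\bigcup_{v\in V}\supp\xi_k(v)$ is tight for every mode $k$.
\end{lemma}
\begin{proof}
The subspace $\sum_jZ_jV$ is nonzero and invariant, so it equals $V$. Fix $k$. Let $T'$ be the union of all tight subsets of $T_k$, and put
\[
H=\{v\in V_k:\supp\xi_k(v)\subseteq T_k\},\qquad
V'=\{v\in V:\supp\xi_k(v)\subseteq T'\}.
\]
It suffices to show that $V'=V$.

Let $l\ne k$, and let $x_i$ be in the support of a vector of $Z_lV$. The subspace $H$ contains $V$ and is independent of mode $l$, so $e_i\in H$ by Lemma~\ref{lem:key}. The vector $P_k(s)\xi_k(e_i)$ is nonzero in only one row. Lemma~\ref{lem:count}, with $z=s$, then shows that $\supp\xi_k(e_i)$ is tight, so it lies in $T'$. By linearity, $Z_lV\subseteq V'$ for every $l\ne k$.

Suppose that $V'\ne V$. By \eqref{eq:xi}, $V'$ is $Z_k$-invariant. Since $V=Z_kV+V'$, the map induced by $Z_k$ on $V/V'$ is invertible. So there are $v\in V\setminus V'$, $v'\in V'$ and $z\ne0$ with $Z_kv=zv+v'$. For $\eta=\left[\begin{smallmatrix}v\\G_kv\end{smallmatrix}\right]$ we obtain
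\[
(s-z)\,\xi_k(v)=\eta+\xi_k(v'),\qquad P_k(z)\eta=-\hat v'.
\]
Let $\eta''$ be $\eta$ with its entries in $T'$ set to zero, and let $T''=\supp\eta''\subseteq T_k\setminus T'$. The first identity and $v\notin V'$ show that $T''\ne\emptyset$. The second shows that $P_k(z)\eta''$ vanishes outside $\Gamma_k(T')$. By Lemma~\ref{lem:count}, $|\Gamma_k(T'')\setminus\Gamma_k(T')|\le|T''|$. Hence $T'\cup T''$ is tight, contrary to the definition of $T'$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{th:main}:}
By Lemmas~\ref{lem:alg} and~\ref{lem:graph}, condition (i) is necessary. Assume it, and fix any short linkings. We must show that $V^*=0$ if and only if (ii) and (iii) hold.

Under (i), each $\left[\begin{smallmatrix}F_k\\D_k\end{smallmatrix}\right]$ is injective. So (ii) fails exactly when there are $v\ne0$ and $u_1,\dots,u_m$ with $A_kv+F_ku_k=0$ and $C_kv+D_ku_k=0$ for all $k$. This means that $V^*$ contains a nonzero vector annihilated by every $Z_k$. If (iii) fails, the vertices reachable from an offending state form a trap that contains an unlinked state, and $V^*\ne0$ by Lemma~\ref{lem:trap}. This proves necessity.

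Conversely, suppose that (ii) holds and $V^*\ne0$. Choose a simple $V$. By (ii), some $Z_j$ is nonzero on $V$. The sets $T_k$ of Lemma~\ref{lem:tight} are tight, and all of them contain the same set $S$ of states, namely the union of the supports of the vectors of $V$. Hence $T=\bigcup_kT_k$ is closed.

We verify \eqref{eq:trap}. Suppose that $x_i\in S$ is exposed in mode $k$ and has an in-neighbor in $T_l$ in $\cG_l$, where $l\ne k$. By Lemma~\ref{lem:graph}(c), $e_i\notin V_k$. Lemma~\ref{lem:key}, with $H=V_k$, gives $e_i^\top Z_lV=0$. By \eqref{eq:xi}, the entry $x_i$ of $\xi_l(v)$ is then $v_i/s$ for every $v\in V$.

Modify mode $l$ by turning row $i$ of $[A_l\ F_l]$ into a new output and leaving zeros in its place. Every parameter still occurs exactly once. The new pencil has full column rank, since the old row $x_i$ is the sum of two new rows. For $v\in V$, the vector $\xi_l(v)$ satisfies the new equation of row $x_i$, which is $s\xi_{x_i}=v_i$. By subtraction, it also satisfies the equation of the new output. So $V$ is simple for the modified system, with the same operators and the same set $T_l$. By Lemma~\ref{lem:tight}, $T_l$ is tight in both systems. This is impossible, because $\Gamma_l(T_l)$ gains the new output and loses no row: row $x_i$ remains, as $x_i\in T_l$.

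Thus $T$ is a trap. Since $0\ne V\subseteq K^S\cap\bigcap_kV_k$, Lemma~\ref{lem:trap} shows that $S$ contains an unlinked state. This state reaches neither $o$ nor a marked vertex, so (iii) fails.\hfill$\square$

\medskip
\noindent\textbf{Proof of Corollary~\ref{cor:time}:}
Let $\nu=n+p+q$. In each mode, a linking with the fewest states is found, or shown not to exist, by at most $p$ shortest-path augmentations of a minimum-cost flow, each taking $O(\nu^2)$ operations~\cite{schrijver}. Since $\cH_k$ has no negative cycle, one Bellman--Ford computation finds all exposed states in $O(\nu^3)$ operations. The first edges of the linkings match the $mp$ input columns of $\bar\Omega$. Condition (ii) is then decided by at most $n$ searches for an augmenting path, each taking $O(m\nu^2)$ operations. The marks and condition (iii) take $O(m\nu^2)$ operations.\hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem~\ref{th:approx}:}
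(a) Let $\cJ^*$ be optimal. Each term of $f$ is the rank of a set of rows of a fixed matrix, and a sensor contributes $2m$ rows in total. So $f$ is integer-valued, monotone and submodular, with increments at most $2m$. It reaches the value in Step 3 exactly when (i) and (ii) hold, as they do for $\cJ^*$. For such a function with increments at most $\Delta$, the greedy rule reaches the maximum at a cost within $1+\ln\Delta$ of the least possible~\cite{wolsey}. Hence $c(\cJ')\le(1+\ln 2m)\,c(\cJ^*)$.

Adding a sensor at $v$ keeps the linkings short, changes no mark, and adds to $\cH$ only arcs from $v$, or its copies, to $o$. By Theorem~\ref{th:main}, $\cJ'\cup\cJ''$ is feasible if and only if the sets $\cX'(v)$, $v\in\cJ''$, cover $\cX'$. A superset of a feasible placement is feasible, so $\cJ''=\cJ^*$ gives a cover. As $|\cX'|\le n$, the greedy cover costs at most $(1+\ln n)\,c(\cJ^*)$. Adding the two bounds proves (a).

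(b) Let $\cJ_0\subseteq\cX$ be a minimum placement for the system without inputs, computed by~\cite{pequito} or by Theorem~\ref{th:fixed}. Then $\cJ_0\cup\cD$ is feasible, because zero output now forces $d=0$. Every feasible $\cJ$ has $|\cJ|\ge p$ by (i). Taking $d=0$ shows that $\cJ\cap\cX$ is feasible for the system without inputs, so also $|\cJ|\ge|\cJ_0|$.\hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem~\ref{th:hard}:}
Let $B_1,\dots,B_t$ be sets covering a universe $\mathcal U$, and let $\tau$ be the size of a smallest subcover. There is a constant $\gamma_0>0$ for which it is NP-hard, given an integer $\kappa$, to distinguish $\tau\le\kappa$ from $\tau>\gamma_0\kappa\ln(t+|\mathcal U|)$~\cite{ds}. In particular, it is NP-hard to distinguish $\tau\le\kappa$ from $\tau\ge2\kappa$. In the latter problem, taking disjoint copies makes $\kappa$ exceed any given constant, and we may assume that $t>\kappa$.

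For $1\le p<t$, build a system with $p$ inputs and states $x_1,\dots,x_t,w_1,\dots,w_p$, where $x_i$ represents $B_i$. It has the following modes.
\begin{itemize}
\item Mode $0$ has the edges $(d_j,w_j)$, $(w_j,x_i)$ and $(x_i,x_{i'})$, for all $j$, $i$ and $i'$.
\item For $u\in\mathcal U$ and $1\le j\le p$, mode $(u,j)$ has the edges $(d_j,x_i)$ with $u\in B_i$, and the edges $(d_{j'},x_i)$ for all $j'\ne j$ and all $i$.
\end{itemize}
We need three observations.

First, a feasible placement that omits some input $d_j$ contains a cover, by (i) applied to the modes $(u,j)$.

Second, a feasible placement contains at least $p$ states. Indeed, $A_0$ has a kernel of dimension at least $p$ and all other state matrices vanish. With fewer measured states, there would be a nonzero equilibrium with $d=0$ and $y=0$.

Third, a cover $\cJ\subseteq\{x_1,\dots,x_t\}$ with $|\cJ|\ge p+1$ is feasible. Every mode $(u,j)$ has a linking: send $d_j$ to a measured set containing $u$, and the other inputs to other measured sets. In mode $0$, the paths through $d_j,w_j,x_{i_j}$, for distinct $x_{i_j}\in\cJ$, form a short linking. Mode $0$ by itself satisfies (ii), by this linking and the self-loops of the remaining $x_i$. It also satisfies (iii), since each remaining $x_i$ has an arc to a measured state off the linking. Hence $V_0=0$, so $V^*=0$, and Lemma~\ref{lem:alg} applies.

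For (a), take $p=1$ and forbid measuring the input. The optimum lies between $\tau$ and $\max\{\tau,2\}$, and $mn=(|\mathcal U|+1)(t+1)$, so the logarithmic gap carries over. For (b), take $p=\kappa$. If $\tau\le p$, the optimum is at most $p+1$. If $\tau\ge2p$, a feasible placement contains either a cover, or all $p$ inputs and at least $p$ states, so its size is at least $2p$. The ratio $2p/(p+1)$ exceeds $2-\varepsilon$ for large $p$.\hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem~\ref{th:fixed}:}
Enumerate the tuples $(Y_1,\dots,Y_m)$ of $p$-element sets of variables of finite cost. There are at most $(n+p)^{mp}$ of them. For each tuple, compute short linkings $\cL_k$ ending at the sensors $Y_k$, and discard the tuple if one of them does not exist. Put $\cJ'=\bigcup_kY_k$. We show how to find a cheapest set $\cJ''$ of unlinked states for which $\cJ'\cup\cJ''$ is feasible.

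Let $\cX'$ be the set of unlinked states that violate (iii) for $\cJ'$. An unlinked state reachable from $\cX'$ also belongs to $\cX'$. Partition $\cX'$ into classes of mutual reachability in $\cH$, and call a class terminal if it reaches no other class. Then (iii) holds for $\cJ'\cup\cJ''$ if and only if $\cJ''$ meets each of the disjoint terminal classes. Condition (ii) holds if and only if the unit rows of $\cJ''$ span $K^{n+mp}$ modulo the rows of the matrix $\Omega$ of $\cJ'$.

Discard the tuple if these two requirements fail for the set of all unlinked states of finite cost. Otherwise, they say that $\cJ''$ is spanning in two matroids on that set. One is a partition matroid, and the other is a linear matroid whose rank is computed by matching. The complements of the common spanning sets are the common independent sets of the dual matroids. So weighted matroid intersection~\cite{schrijver} finds a cheapest $\cJ''$ in polynomial time. We return the cheapest placement over all tuples.

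To prove optimality, let $\cJ^*$ be optimal. In each mode, let $Y_k$ be the set of sensors at the ends of a linking with the fewest states among all linkings for $\cJ^*$. The linking $\cL_k$ computed for this tuple has that same number of states. Any variable of $\cJ^*$ on $\cL_k$ belongs to $Y_k$, since otherwise its path could be cut short at its own sensor, saving a state. All inputs lie on the linkings, so $\cJ^*\setminus\cJ'$ consists of unlinked states. Hence the placement found for this tuple costs at most $c(\cJ^*)$.\hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem~\ref{th:nodal}:}
Condition (a) is (i), so assume it. Suppose that a target-SCC $S$ of $\cG^-$ misses $\cJ$. For $v\in K^S$, the vector $A_kv$ is supported on $S\cup\cX_d$, and the input can cancel its entries in $\cX_d\setminus S$. Hence $K^S\subseteq V^*$, and $\cJ$ is not feasible.

Conversely, assume (b). Match the state columns and the first $p$ input columns of $\bar\Omega$ within mode 1, using $\cL_1$ and the self-loops off $\cL_1$. Match the other input columns using the first edges of the other linkings. This proves (ii).

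If (iii) fails, there is a trap $T$ with $S=T\cap\cX\ne\emptyset$. A state on $\cL_k$ is exposed in mode $k$. In another mode $l$, it either lies on $\cL_l$ or is its own in-neighbor, so it is marked. Therefore all states of $S$ are unlinked. A measured unlinked state has an arc to $o$, so $S\cap\cJ=\emptyset$.

Let $(v,x)$ be an edge of $\cG^-$ with $v\in S$. Then $\pi_1(x)\in T$. If $x$ were on $\cL_1$, then $\pi_1(x)$ would be a state on $\cL_1$, because $x\notin\cX_d$. This is impossible, so $x=\pi_1(x)\in S$. Thus no edge of $\cG^-$ leaves $S$, and $S$ contains a target-SCC that misses $\cJ$, contrary to (b).

Finally, on the states of finite cost, (a) says that $\cJ$ spans a gammoid and (b) says that it spans a partition matroid. A cheapest common spanning set is found as in the previous proof.\hfill$\square$

{\small
\begin{thebibliography}{99}
\bibitem{basile} G.~Basile and G.~Marro. On the robust controlled invariant. \emph{Systems \& Control Letters}, 9, 1987.
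\bibitem{b12} T.~Boukhobza. Sensor location for discrete mode observability of switching linear systems with unknown inputs. \emph{Automatica}, 48, 2012.
\bibitem{bh} T.~Boukhobza and F.~Hamelin. Observability of switching structured linear systems with unknown input. A graph-theoretic approach. \emph{Automatica}, 47, 2011.
\bibitem{bhm} T.~Boukhobza, F.~Hamelin, and S.~Martinez-Martinez. State and input observability for structured linear systems: A graph-theoretic approach. \emph{Automatica}, 43, 2007.
\bibitem{cheng} R.~Cheng, Y.~Zhang, et al. Minimal sensor placement for generic state and unknown input observability. \emph{IEEE Transactions on Control of Network Systems}, 2025.
\bibitem{commault} C.~Commault, J.-M.~Dion, and A.~Perez. Disturbance rejection for structured systems. \emph{IEEE Transactions on Automatic Control}, 36, 1991.
\bibitem{conte} G.~Conte, A.~M.~Perdon, and E.~Zattoni. A structural approach to unknown inputs observation for switching linear systems. \emph{Automatica}, 129:109572, 2021.
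\bibitem{ds} I.~Dinur and D.~Steurer. Analytical approach to parallel repetition. In \emph{Proc. ACM Symposium on Theory of Computing}, 2014.
\bibitem{gracy} S.~Gracy, F.~Garin, and A.~Y.~Kibangou. Structural and strongly structural input and state observability of linear network systems. \emph{IEEE Transactions on Control of Network Systems}, 5, 2018.
\bibitem{lin} C.-T.~Lin. Structural controllability. \emph{IEEE Transactions on Automatic Control}, 19, 1974.
\bibitem{liu} X.~Liu, H.~Lin, and B.~M.~Chen. Structural controllability of switched linear systems. \emph{Automatica}, 49:3531--3537, 2013.
\bibitem{burnside} V.~Lomonosov and P.~Rosenthal. The simplest proof of Burnside's theorem on matrix algebras. \emph{Linear Algebra and its Applications}, 383, 2004.
\bibitem{murota} K.~Murota. \emph{Matrices and Matroids for Systems Analysis}. Springer, 2000.
\bibitem{pequito} S.~Pequito and G.~J.~Pappas. Structural minimum controllability problem for switched linear continuous-time systems. \emph{Automatica}, 78, 2017.
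\bibitem{pw} J.~W.~Polderman and J.~C.~Willems. \emph{Introduction to Mathematical Systems Theory: A Behavioral Approach}. Springer, 1998.
\bibitem{survey} G.~Ramos, A.~P.~Aguiar, and S.~Pequito. Structural systems theory: an overview of the last 15 years. arXiv:2008.11223, 2020.
\bibitem{reed} E.~A.~Reed, G.~Ramos, P.~Bogdan, and S.~Pequito. Minimum structural sensor placement for switched linear time-invariant systems and unknown inputs. arXiv:2107.13493, 2021.
\bibitem{schrijver} A.~Schrijver. \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.
\bibitem{sundaram} S.~Sundaram and C.~N.~Hadjicostis. Designing stable inverters and state observers for switched linear systems with unknown inputs. In \emph{Proc. IEEE Conference on Decision and Control}, 2006.
\bibitem{tsh} H.~L.~Trentelman, A.~A.~Stoorvogel, and M.~Hautus. \emph{Control Theory for Linear Systems}. Springer, 2001.
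\bibitem{woude} J.~W.~van der Woude. On the structure at infinity of a structured system. \emph{Linear Algebra and its Applications}, 148, 1991.
\bibitem{wolsey} L.~A.~Wolsey. An analysis of the greedy algorithm for the submodular set covering problem. \emph{Combinatorica}, 2, 1982.
\bibitem{cactus} Y.~Zhang, Y.~Xia, and A.~Li. Generalized cactus and structural controllability of switched linear continuous-time systems. \emph{IEEE Transactions on Automatic Control}, 2025.
\end{thebibliography}
}
\end{document}
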